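# Counting the Objectives in a Fairness Constraint

Claude

*Autonomous unpublished manuscript*

## How Many Welfare Scores Do Fair Policies Require?

### Abstract

With two groups, tightening a demographic parity constraint is equivalent to putting more weight on one fixed welfare score. With more groups, disparity can be measured in many ways, and one score may not be enough. We define the *welfare dimension* of a disparity measure as the number of fixed scores that, reweighted against profit, reproduce its optimal policy at every tolerance. We determine this number for every rank-dependent measure. With $n$ groups, it is $k$ for the gap between the top $k$ and bottom $k$ groups, and $\lfloor n/2\rfloor$ for the Gini mean difference. The standard deviation needs two scores for every $n\ge3$, while the largest gap to the average rate needs $n-1$. If only finitely many tolerances are considered, two scores suffice for every rank-dependent measure. Overlapping groups allow no such reduction: parity on $d\ge4$ binary attributes needs exactly $d$ scores.

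## 1 Introduction

A lender or employer who adopts a fairness constraint must choose how to measure disparity and how much of it to tolerate. The second choice is easier to discuss when it can be read as an exchange rate between stated objectives. Rolf et al. (2020) give such a reading for demographic parity between two groups. They assign each individual one welfare score, independent of the tolerance $\epsilon$, so that every $\epsilon$-fair profit-maximizing policy thresholds a weighted sum of profit and that score. The tolerance affects only the weight.

They remark that the construction extends to more groups, with the constraint imposed on every pairwise gap. But many other summaries of disparity are in use, including the variance of the selection rates, their Gini mean difference, and their deviation from the overall rate. These all agree, up to scale, for two groups. It is not clear that they describe a trade-off between two objectives when there are more.

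In this paper we ask *how many* fixed welfare scores a constraint requires. Lagrangian duality gives an upper bound of $n-1$ for $n$ groups. The true number turns out to depend sharply on the measure.

| Disparity measure ($n\ge4$ groups) | All tolerances | Any finite set of tolerances |
|---|---|---|
| Largest pairwise gap | $1$ | $1$ |
| Standard deviation | $2$ | $2$ |
| Top $k$ groups minus bottom $k$, for $2\le k\le n/2$ | $k$ | $2$ |
| Gini mean difference, or absolute deviation from the median | $\lfloor n/2\rfloor$ | $2$ |
| Largest gap to the average rate | $n-1$ | $2$ or $3$ |
| Parity on each of $d\ge4$ binary attributes | $d$ | $d$ |

The first row is the extension noted by Rolf et al. The first, third and fourth rows are cases of one formula, which covers every rank-dependent measure. The first and fifth measures are always within a factor of two of each other, yet their dimensions are the smallest and largest possible.

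In summary, we count the objectives implicit in the common many-group versions of demographic parity, and we identify when the count falls if the policies need only be reproduced on a finite menu of tolerances.

## 2 Related Work

### 2.1 Fairness Constraints and Implied Welfare

Our starting point is Section 6 and Appendix C of Rolf et al. (2020). Hu and Chen (2018) derive the welfare weights implied by a single fair classifier, and Hu and Chen (2020) show that group outcomes under a fair support vector machine need not be monotone in the tolerance. Nachum and Jiang (2019) call a method *slack-consistent* if each individual's prediction is monotone in the tolerance. They prove this property for Bayes-optimal randomized post-processing with two groups. These works concern one policy, or whether a path of policies is monotone. We know of no earlier bounds on the number of scores needed to represent a path that is not.

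### 2.2 Optimal Fair Policies

Optimal fair policies use group-dependent thresholds (Hardt et al., 2016; Corbett-Davies et al., 2017; Liu et al., 2018). For many or overlapping groups, they are described by one multiplier per linear constraint (Agarwal et al., 2018; Yang et al., 2020; Zeng et al., 2022; Xian and Zhao, 2024). That description underlies our baseline, Proposition 3.1. Wilms and Heitz (2026) characterize the rules on the frontier between utility and a general fairness score. The second objective there is an aggregate of group outcomes, whereas each of ours is a sum of individual scores.

### 2.3 Inequality Measures and Linear Representations

Rank-dependent measures are the generalized Gini indices of Weymark (1981). We analyze them through the standard decomposition of a submodular penalty into level sets (Hochbaum, 2001; Chambolle and Darbon, 2009; Bach, 2011).

Welfare dimension is a relative of sign rank (Paturi and Simon, 1986). We borrow two devices from that literature: bounding the rank by a number of sign changes (Alon et al., 1985), and bounding it below by shattering. Proposition 5.3 combines an embedding of Kahane (1981) with the idea of adding approximate signs (Beigel et al., 1995).

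## 3 Problem Setting: Fair Policies as Pareto-optimal Policies

A population consists of groups $j=1,\dots,n$ with masses $m_j>0$. In each group, the profit score $p$ has a finite mean and a continuous, strictly increasing distribution function on $\mathbb R$. We write an individual as $x=(j,q)$, where the *rank* $q\in(0,1)$ is the fraction of group $j$ with higher profit. The *profit curve* of group $j$ is
$$y_j(q)=m_j\,p(j,q).$$
Any integrable decreasing bijection from $(0,1)$ to $\mathbb R$ can serve as a profit curve.

**Definition 3.1 (Disparity measure).** A disparity measure is a convex, positively homogeneous function $D:\mathbb R^n\to[0,\infty)$ whose zero set $L$ is a linear subspace containing $\mathbf 1$. It is *proper* if $L=\mathbb R\mathbf 1$, and *anonymous* if it is invariant under permutations of the groups.

Among policies with selection rates $\beta$, the most profitable selects the individuals with $q<\beta_j$. The $\epsilon$-fair policy therefore has rates
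$$\beta(\epsilon)=\operatorname*{argmax}_{\beta\in[0,1]^n,\ D(\beta)\le\epsilon}F(\beta),\qquad F(\beta)=\sum_j\int_0^{\beta_j}y_j(q)\,dq .$$
The maximizer is unique because $F$ is strictly concave. Let $\beta^\infty$ be the unconstrained maximizer and $\epsilon_{\max}=D(\beta^\infty)$. An individual is *marginal* at $\epsilon$ if $q=\beta_j(\epsilon)$, and *overturned* at $\epsilon$ if $p\cdot(\beta_j(\epsilon)-q)<0$.

**Definition 3.2 (Welfare dimension).** Integrable scores $w(x)\in\mathbb R^k$ *represent* the fair policies on $E\subseteq(0,\infty)$ if there are weights $a(\epsilon)\in[0,\infty)^k$ with the following property. For almost every individual $x=(j,q)$, and every $\epsilon\in E$ at which $x$ is not marginal,
$$\operatorname{sign}\big(p(x)+a(\epsilon)\cdot w(x)\big)=\operatorname{sign}\big(\beta_j(\epsilon)-q\big).\tag{1}$$
The *welfare dimension* $\dim(D)$ is the least $k$ such that every population has a representation on $(0,\infty)$. The *menu dimension* $\dim_{\rm fin}(D)$ is the least $k$ such that every population has a representation on each finite $E$.

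Under (1), the fair policy $\pi$ is the almost everywhere unique maximizer of $\mathbb E[p\pi]+\sum_i a_i(\epsilon)\mathbb E[w_i\pi]$. It is thus Pareto-optimal for profit and $k$ welfare objectives. As in Rolf et al., the scores may depend on the population. They need not be continuous, and the weights need not even be measurable in $\epsilon$. We omit $\epsilon=0$, where the weight on profit may have to vanish.

**Proposition 3.1 (Baseline).** $\dim_{\rm fin}(D)\le\dim(D)\le n-\dim L\le n-1$.

The proof is in Appendix A.2.

## 4 Welfare Dimension over All Tolerances

### 4.1 Rank-dependent Measures

Let $h$ be concave on $\{0,\dots,n\}$, with $h(0)=h(n)=0$ and $h>0$ elsewhere. Writing $\beta_{[1]}\ge\dots\ge\beta_{[n]}$ for the sorted rates, define
$$D_h(\beta)=\sum_{N=1}^{n-1}h(N)\,\big(\beta_{[N]}-\beta_{[N+1]}\big).$$
These are the proper anonymous measures that are linear in the sorted rates.

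**Definition 4.1 (Zigzag number).** A *zigzag* of length $K$ is a sequence $N_0,\dots,N_K$ in $\{0,\dots,n\}$ such that $h(N_0)>\dots>h(N_K)$ and the differences $N_s-N_{s-1}$ alternate in sign. Let $z(h)$ be the greatest length of a zigzag.

**Theorem 4.1 (Dimension of rank-dependent measures).** $\dim(D_h)=z(h)$.

We prove this in Appendix B. If $h(N)=h(n-N)$ for all $N$, a zigzag can visit every value of $h$ by changing sides at each step. In that case $z(h)$ is the number of distinct positive values of $h$.

**Corollary 4.2.** The following measures have the stated welfare dimensions.

1. The sum of the $k$ largest rates minus the sum of the $k$ smallest, for $1\le k\le n/2$, has dimension $k$.
2. The Gini sum $\sum_{i<j}|\beta_i-\beta_j|$ and the median deviation $\min_c\sum_j|\beta_j-c|$ have dimension $\lfloor n/2\rfloor$.
3. The measure with $h(N)=\min\{N,(1+1/n)(n-N)\}$ has dimension $n-1$.

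*Proof.* The first three measures have $h(N)=\min\{N,n-N,k\}$, $h(N)=N(n-N)$ and $h(N)=\min\{N,n-N\}$, respectively. For the last, $h$ increases strictly along $n,1,n-1,2,n-2,\dots$. Reversing this list of $n$ integers gives a zigzag of length $n-1$. ∎

**Example 1.** Take the Gini sum with four groups, and let $\lambda$ be the multiplier of the constraint. Suppose the profit curves take the values $(9,1,-3,-4)$ at some rank. Selecting the best $N=0,\dots,4$ individuals of this rank contributes
$$0,\quad 9-3\lambda,\quad 10-4\lambda,\quad 7-3\lambda,\quad 3$$
to the Lagrangian. The optimal $N$ is $2$ for $\lambda<1$, then $1$ for $1<\lambda<2$, then $4$. As the constraint tightens, the second individual is selected, rejected, and selected again.

Repeated reversals do not by themselves force a large dimension. The lower bound uses the fact that the reversals of different individuals coincide in a triangular pattern.

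### 4.2 Deviations from a Central Rate

**Proposition 4.3 (Two scores).** Let $n\ge3$ and $2\le r<\infty$. For $D(\beta)=\min_c\|\beta-c\mathbf 1\|_r$, we have $\dim(D)=\dim_{\rm fin}(D)=2$.

The case $r=2$ is the standard deviation, up to scale. Its scores are $1/m_j$ and $-q/m_j$. The first rewards selecting anyone, and the second favors people who rank well within their own group.

Another common constraint compares each group with the whole population (Agarwal et al., 2018). For groups of equal size, it uses
$$D_{\rm avg}(\beta)=\max_j|\beta_j-\bar\beta|,\qquad \bar\beta=\frac1n\sum_j\beta_j .$$

**Theorem 4.4 (Gap to the average).** For $n\ge3$, $\dim(D_{\rm avg})=n-1$.

Both results are proved in Appendix C.

## 5 Welfare Dimension on Finite Menus

A policymaker may only wish to compare finitely many tolerances. Rank-dependent constraints then become much simpler, for the following reason. Fix a maximizer $N^*$ of $h$, and call $c(\epsilon)=\beta_{[N^*]}(\epsilon)$ the *pivot rate*. For the Gini sum, it is a median selection rate.

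**Lemma 5.1 (Overturned individuals follow the pivot).** Under $D_h$, suppose $(j,q)$ is overturned at $\epsilon'$. At every $\epsilon\in(0,\epsilon']$ at which this individual is not marginal, they are selected if and only if $q<c(\epsilon)$.

**Theorem 5.2 (Menu dimension).** $\dim_{\rm fin}(D_h)=\min\{2,z(h)\}$. For $n\ge3$, $\dim_{\rm fin}(D_{\rm avg})\in\{2,3\}$.

The proofs are in Appendices B.4 and C.3. Since $\beta(\epsilon)$ is uniformly continuous, two scores also reproduce *every* $D_h$-fair policy up to any prescribed positive mass of individuals. The weights in our construction grow geometrically along the menu.

The lower bounds of Section 4 thus concern exact representation, and the treatment of ties matters. Definition 3.2 requires strict signs. If a zero composite score is read as selection, as in Rolf et al., a lower bound $K$ from Theorem 4.1 or 4.4 still holds as $\lfloor K/2\rfloor$ (Appendix A.3). If a different null set of individuals may be discarded at each tolerance, Theorem 4.1 fails altogether.

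**Proposition 5.3 (Tolerance-dependent exceptions).** There is an absolute constant $C$ such that, for every $n$, $h$ and population, some $C$ integrable scores and nonnegative weights satisfy (1) for each $\epsilon>0$ outside a null set depending on $\epsilon$.

The scores, constructed in Appendix B.5, are built from a fractal curve.

## 6 Connections to Overlapping Groups

Some constraints need many scores under all of these conventions. Suppose individuals have $d$ binary attributes, giving $2^d$ equally large groups indexed by $\sigma\in\{\pm1\}^d$. Demographic parity on each attribute is expressed by
$$D_{\rm att}(\beta)=\max_{i\le d}\Big|2^{1-d}\sum_\sigma\sigma_i\beta_\sigma\Big| .$$

**Theorem 6.1 (One score per attribute).** For $d\ge4$, $\dim_{\rm fin}(D_{\rm att})=\dim(D_{\rm att})=d$.

Thus no saving is possible over one score per attribute, although a single number $\epsilon$ governs all $d$ constraints. Anonymity alone does not bound the menu dimension either.

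**Theorem 6.2 (Anonymous measures).** For every $n\ge3$, some proper anonymous measure has $\dim_{\rm fin}(D)=n-1$.

Appendix D proves both theorems. For the populations constructed there, the lower bounds persist even if each policy may be reproduced incorrectly on a sufficiently small positive mass.

## 7 Conclusions

We have counted the welfare objectives needed to express a fairness constraint as a multi-objective trade-off. The count has three consequences for the choice of constraint.

- Measures with similar numerical values can imply very different numbers of objectives.
- The standard deviation has an exact description by two simple scores, however many groups there are.
- Rank-dependent constraints have a two-score description on every finite menu, while constraints on overlapping groups may not.

Our bounds are worst-case over populations, and they assume exact profit scores with full support. The scores describe what a constraint does, and need not measure anyone's well-being. We have not decided whether the menu dimension of $D_{\rm avg}$ is two or three.

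## A Proofs for General Disparity Measures

### A.1 Optimality Conditions

Call $b$ *fair* if $b=\beta(\epsilon)$ for some $\epsilon>0$. Write $y(b)=(y_j(b_j))_j$.

**Lemma A.1.** The path $\beta(\epsilon)$, $\epsilon\ge0$, is continuous and lies in $(0,1)^n$. It satisfies $D(\beta(\epsilon))=\min\{\epsilon,\epsilon_{\max}\}$. Every fair $b$ has a multiplier $\lambda\ge0$ with $y(b)\in\lambda\,\partial D(b)$, and it maximizes $F-\lambda D$. Conversely, if $b\in(0,1)^n$ satisfies this inclusion, or maximizes $F-\lambda D$, then $b=\beta(D(b))$.

*Proof.* Moving toward $\frac12\mathbf 1$ preserves feasibility. At a boundary point of the cube, $F$ has derivative $+\infty$ in that direction, so the optimum is interior. The optimal value is concave, nondecreasing and upper semicontinuous in $\epsilon$, hence continuous. Compactness and uniqueness then give continuity of $\beta$. If the constraint is slack, the optimum is $\beta^\infty$. The remaining statements are the Karush–Kuhn–Tucker conditions, with Slater point $\frac12\mathbf 1$. ∎

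To construct populations, we prescribe rate vectors $b$ and values $y(b)$ satisfying this inclusion. It is enough that each $y_j$ be prescribed as a continuous, strictly decreasing function on finitely many compact subintervals or points of $(0,1)$. Such a function extends to a profit curve.

### A.2 Proof of Proposition 3.1

Assume $\epsilon_{\max}>0$, since otherwise no scores are needed. Put $Y(\epsilon)=y(\beta(\epsilon))$, which lies in $L^\perp$ by Lemma A.1. The right side of (1) is the sign of $p-Y_j(\epsilon)/m_j$.

We claim that $Y\cdot\beta^\infty\ge\kappa\|Y\|$ for some $\kappa>0$. For $\epsilon\ge\epsilon_{\max}$ we have $Y=0$. For $0<\epsilon<\epsilon_{\max}$,
$$Y\cdot\beta^\infty=\lambda\epsilon+Y\cdot(\beta^\infty-\beta(\epsilon)),$$
and both terms are nonnegative. On $[0,\epsilon_{\max}/2]$, the second term is continuous and positive, and $Y$ is bounded. On $[\epsilon_{\max}/2,\epsilon_{\max})$, the first term suffices, because the subgradients of $D$ are bounded. This proves the claim.

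Hence all $Y(\epsilon)$ lie in a cone in $L^\perp$ with a bounded cross-section. Enclosing that cross-section in a simplex gives a basis $g^1,\dots,g^k$ of $L^\perp$ with $Y(\epsilon)=\sum_i a_i(\epsilon)g^i$ and $a_i\ge0$. Take $w_i(j,q)=-g^i_j/m_j$. ∎

### A.3 Three Criteria for Lower Bounds

**Lemma A.2 (Ladders).** Consider an open interval $I$, groups $j_1,\dots,j_K$, and increasing affine maps $q_i:I\to(0,1)$. Suppose a population has fair vectors $b^{s,t}$, for $0\le s\le K$ and $t\in I$, such that for all $i$ and $t$,
$$b^{s,t}_{j_i}=q_i(t)\quad\text{for } s\ge i,\qquad b^{i-1,t}_{j_i}\ne q_i(t).$$
Then $\dim(D)\ge K$.

*Proof.* Take a representation with $k$ scores. Let $u_i(t)\in\mathbb R^{k+1}$ be the vector $(p,w)$ of individual $(j_i,q_i(t))$. Let $v_s(t)=(1,a(\epsilon))$ for a tolerance producing $b^{s,t}$, and put $\Phi=(v_0,\dots,v_K)$.

We use a classical fact about arbitrary functions, which goes back to W. H. Young. For all but countably many $t$, the value $\Phi(t)$ is a limit of values $\Phi(t')$ along some sequence $t'\downarrow t$, and along some sequence $t'\uparrow t$. Indeed, suppose the first property fails at $t$. Then for some rational ball $B$ and rational $r$, the point $t$ is the largest point of $I$ below $r$ with $\Phi\in B$. There are only countably many such points. The second property is symmetric.

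Choose such a $t$ for which none of the $K$ individuals is in the exceptional null set. For $s\ge i$ and $t'\ne t$, the product $u_i(t)\cdot v_s(t')$ has the sign of $t'-t$. Taking limits from both sides gives $u_i(t)\cdot v_s(t)=0$. However, $u_i(t)\cdot v_{i-1}(t)\ne0$ by (1).

Thus $v_{i-1}(t)$ is outside the span of $v_i(t),\dots,v_K(t)$, for every $i$. Since $v_K(t)\neq0$, these $K+1$ vectors are independent, and $k\ge K$. ∎

If a zero composite score counts as selection, the same proof applies after keeping only the indices $i$ with $b^{i-1,t}_{j_i}<q_i(t)$. In both ladders below, the indices that qualify alternate, and there are at least $\lfloor K/2\rfloor$ of them.

**Lemma A.3 (Shattering).** Suppose the fair policies of a population give all $2^K$ decision patterns to $K$ individuals, with none marginal at the chosen tolerances. Then $\dim_{\rm fin}(D)\ge K$.

*Proof.* Use these $2^K$ tolerances as the menu. Small changes in the ranks preserve the patterns, so we may avoid a null set, or any set of sufficiently small mass. If $k<K$, then $\sum_i c_iw(x_i)=0$ for some $c\ne0$. The sum $\sum_i c_i\,(p(x_i)+a(\epsilon)\cdot w(x_i))$ is then independent of $\epsilon$. But it is positive for a pattern that agrees with the signs of $c$, and negative for the opposite pattern. ∎

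**Lemma A.4.** Let $D$ be proper. Suppose $b\in(0,1)^n$ and $g\in\partial D(b)$ satisfy $\min b<b_j<\max b$ and $g_j\ne0$ for some $j$. Then $\dim_{\rm fin}(D)\ge2$.

*Proof.* Suppose $g_j>0$; the other case is symmetric. Fix $c\in(b_j,\max b)$, and choose curves with $y(b)=g$ and $y_j(c)=0$. For a group attaining $\max b$, make its value at $c$ so large that $\sum_i y_i(c)>0$.

Then $b$ is fair, with tolerance $\epsilon_1=D(b)$. The common rate at tolerance zero solves $\sum_i y_i=0$, so it exceeds $c$. Hence $\beta_j(\epsilon_2)>c$ for some $\epsilon_2>0$.

Members of group $j$ with $b_j<q<\beta_j(\epsilon_2)$ are rejected at $\epsilon_1$ and selected at $\epsilon_2$. Suppose one score represents both policies. Those members with $q<c$ have $p>0$, which forces $w<0$ and $a(\epsilon_1)>a(\epsilon_2)$. Those with $q>c$ have $p<0$, which forces $w>0$ and $a(\epsilon_2)>a(\epsilon_1)$. This is a contradiction. ∎

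## B Proofs for Rank-dependent Measures

### B.1 Decisions at a Fixed Rank

For $S\subseteq\{1,\dots,n\}$, let $V_{q,\lambda}(S)=\sum_{j\in S}y_j(q)-\lambda h(|S|)$. The next lemma is the standard level-set decomposition. We include its proof.

**Lemma B.1.** Let $b$ maximize $F-\lambda D_h$. Every maximizer $S$ of $V_{q,\lambda}$ satisfies
$$\{j:b_j>q\}\subseteq S\subseteq\{j:b_j\ge q\},$$
and $\{j:b_j>q\}$ is itself a maximizer.

*Proof.* For every $b'\in[0,1]^n$,
$$F(b')-\lambda D_h(b')=\int_0^1V_{q,\lambda}(\{j:b'_j>q\})\,dq .$$
Let $S$ and $T$ be maximizers at ranks $q<q'$. Concavity of $h$ gives
$$V_{q,\lambda}(S\cup T)+V_{q',\lambda}(S\cap T)\ge V_{q,\lambda}(S)+V_{q',\lambda}(T)+\sum_{j\in T\setminus S}\big(y_j(q)-y_j(q')\big).$$
Hence $T\subseteq S$. Any selection $S(q)$ of maximizers is therefore nested. It lies between the strict and weak level sets of the vector $b'_j=\sup\{q:j\in S(q)\}$, where $\sup\emptyset=0$. This vector maximizes the integrand almost everywhere, so $b'=b$. The last claim follows by letting $q'\downarrow q$. ∎

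Fix a rank $q$, and order the groups by decreasing $y_j(q)$, breaking ties arbitrarily. Let $i(x)$ be the position of the group of $x=(j,q)$ in this order. Put $N(\epsilon)=|\{j:\beta_j(\epsilon)>q\}|$.

**Lemma B.2.**

1. If $x$ is not marginal at $\epsilon$, then $x$ is selected if and only if $N(\epsilon)\ge i(x)$.
2. If $\epsilon<\epsilon'$, then $h(N(\epsilon))\le h(N(\epsilon'))$. The inequality is strict if $x$ is marginal at neither tolerance and receives different decisions.

*Proof.* The first $N(\epsilon)$ groups form a maximizer of $V_{q,\lambda}$, so part 1 follows from Lemma B.1.

For part 2, assume $\beta(\epsilon)\ne\beta(\epsilon')$. Then $D_h(\beta(\epsilon))<D_h(\beta(\epsilon'))$, and comparing the two penalized problems shows that their multipliers satisfy $\lambda>\lambda'$. Let $S$ and $S'$ be the strict level sets at $q$. Adding their optimality inequalities gives
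$$(\lambda-\lambda')\big(h(|S'|)-h(|S|)\big)\ge0 .$$
In the case of equality, $S'$ also maximizes $V_{q,\lambda}$. By Lemma B.1, the two decisions for $x$ then agree. ∎

### B.2 Upper Bound in Theorem 4.1

Let $K=z(h)$, and fix $x=(j,q)$ with $p\ne0$. Suppose $\beta_j(\epsilon)-q$ has alternating nonzero signs along a decreasing sequence of tolerances. By Lemma B.2, the corresponding values $N(\epsilon)$ form a zigzag. So this function changes sign at most $K$ times. For large $\epsilon$, it has the sign of $p$.

Let $e_1>\dots>e_{K'}$, with $K'\le K$, locate the sign changes. Precisely, put $e_0=\infty$, and let $e_s$ be the supremum of the positive tolerances below $e_{s-1}$ at which the sign is $(-1)^s\operatorname{sign}p$, as long as such tolerances exist. These suprema may be taken over rationals, so they are measurable in $x$. By continuity, $x$ is marginal at each $e_s$.

Put $\tau(\epsilon)=1+1/(1+\epsilon)$. The polynomial
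$$P_x(\tau)=p\prod_{s=1}^{K'}\Big(1-\frac{\tau}{\tau(e_s)}\Big),$$
evaluated at $\tau(\epsilon)$, has the sign required by (1). Let $w_r(x)$ be its coefficient of $\tau^r$, and let $a_r(\epsilon)=\tau(\epsilon)^r$, for $r=1,\dots,K$. The scores are integrable because $|w_r|\le2^K|p|$. ∎

### B.3 Lower Bound in Theorem 4.1

Take a zigzag $N_0,\dots,N_K$ and write $h_s=h(N_s)$. Let $J_0=\emptyset$ and
$$J_s=\{j:\min(N_{s-1},N_s)<j\le\max(N_{s-1},N_s)\}.$$
For $s\ge2$, the points $N_s$ and $N_{s-2}$ lie on the same side of $N_{s-1}$. Concavity prevents $N_s$ from lying between the other two. Hence $J_0\subsetneq J_1\subsetneq\dots\subsetneq J_K$.

*The population.* Define $G$ on $\{0,\dots,n\}$ by setting $G(N_s)=\sqrt{h_s}$ and interpolating linearly between neighboring points of $\{N_0,\dots,N_K\}$. Continue with slope $M$ to the left of these points and slope $-M$ to the right. Since $\sqrt h$ is concave, so is $G$ for large $M$. On a small interval $I$ around $\frac12$, set
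$$y_j(q)=G(j)-G(j-1)-\big(q-\tfrac12\big).$$

These values are nonincreasing in $j$. So $\{1,\dots,N\}$ is a best set of size $N$, and up to a constant its value is
$$W(N)=G(N)-\big(q-\tfrac12\big)N-\lambda h(N).$$
The function $W$ is convex between neighboring zigzag points. For $\lambda$ in a fixed bounded range and $M$ large, its maximum is therefore attained at a zigzag point. Moreover,
$$W(N_s)-W(N_{s-1})=(h_{s-1}-h_s)\big(\lambda-\lambda_s(q)\big),$$
where
$$\lambda_s(q)=\frac1{\sqrt{h_{s-1}}+\sqrt{h_s}}+\big(q-\tfrac12\big)\frac{N_s-N_{s-1}}{h_{s-1}-h_s}.$$
We have $0<\lambda_1(\frac12)<\dots<\lambda_K(\frac12)$. Choose $I$ so small that the ranges $\lambda_s(I)$ are positive and disjoint.

*The ladder.* For $t\in I$ and $s\ge1$, let $b^{s,t}$ maximize $F-\lambda_s(t)D_h$. At this multiplier and any $q\in I$, one of $N_{s-1}$ and $N_s$ maximizes $W$, and
$$W(N_s)-W(N_{s-1})=(t-q)(N_s-N_{s-1}).$$
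The larger of the two is optimal for $q<t$, and the smaller for $q>t$. Lemma B.1 gives
$$b^{s,t}_j=t\quad(j\in J_s),\qquad b^{s,t}_j\notin I\quad(j\notin J_s).$$
Since $h_{s-1}>0$, some group lies outside $J_s$. Thus $b^{s,t}$ has positive disparity and is fair.

Let $b^{0,t}=\beta^\infty$. At $\lambda=0$, the size $N_0$ is optimal throughout $I$, so no coordinate of $\beta^\infty$ lies in $I$. Apply Lemma A.2 with $j_i\in J_i\setminus J_{i-1}$ and $q_i(t)=t$. ∎

### B.4 Finite Menus

*Proof of Lemma 5.1.* Write $i=i(x)$, $N_0=N(\epsilon_{\max})$ and $N_1=N(\epsilon')$. By Lemma B.2,
$$h(N(\epsilon))\le h(N_1)<h(N_0).$$
The set $H=\{N:h(N)>h(N_1)\}$ is an interval of integers. It contains $N^*$ and $N_0$, and by concavity it contains every integer strictly between $N_0$ and $N_1$. It does not contain $N(\epsilon)$.

If $p>0$, then $N_1<i\le N_0$, so $i\in H$. If $p<0$, then $N_0<i\le N_1$, so $i-1\in H$. In both cases,
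$$N(\epsilon)\ge i\iff N(\epsilon)\text{ lies to the right of }H\iff N(\epsilon)\ge N^*\iff c(\epsilon)>q .\qquad∎$$

*Proof of Theorem 5.2 for $D_h$.* Fix a menu $\epsilon_1>\dots>\epsilon_T$. Discard the individuals who have $p=0$, are marginal on the menu, or have rank equal to some $c(\epsilon_s)$. Classify the rest by the sign of $p$ and their decisions on the menu.

It suffices to score one representative $x'$ of each of these finitely many classes. The other members can then be given the integrable scores $w(x)=w(x')\,p(x)/p(x')$.

Use the weights $a(\epsilon_s)=M^s\,(c(\epsilon_s),1)$. A representative who is never overturned on the menu receives $w=0$. One who is first overturned at $\epsilon_r$ receives $w=M^{1/2-r}(1,-q)$. The composite score of the latter at $\epsilon_s$ is
$$p+M^{s-r+1/2}\big(c(\epsilon_s)-q\big).$$
For large $M$, this has the sign of $p$ when $s<r$, and the sign of $c(\epsilon_s)-q$ when $s\ge r$. Lemma 5.1 shows that these signs are correct, so two scores suffice.

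If $z(h)=1$, Theorem 4.1 gives one score, and at least one is needed whenever the constraint binds. If $z(h)\ge2$, then $h(N)\ne h(N-1)$ for some $2\le N\le n-1$. At a vector with distinct coordinates, $h(N)-h(N-1)$ is the derivative of $D_h$ in the $N$th largest coordinate. Lemma A.4 then applies. ∎

### B.5 Proof of Proposition 5.3

Kahane (1981) showed that for every $\eta>0$ there are a finite $d_0$ and a map $\gamma:\mathbb R\to\mathbb R^{d_0}$ with
$$(1-\eta)|s-t|\le\|\gamma(s)-\gamma(t)\|^2\le(1+\eta)|s-t|\qquad\text{for all }s,t.$$
Fix $\eta=1/4$.

For an individual with $p\ne0$, let $\sigma=\operatorname{sign}p$. Let $e$ be the supremum of the tolerances at which they are overturned, or $e=-1$ if there are none. With $\tau=\min\{\epsilon,\epsilon_{\max}\}$ and $c=c(\epsilon)$, put
$$A=\tau-e,\qquad B=\sigma(c-q),\qquad \kappa_A=\|\gamma(\tau)-\gamma(e)\|^2,\qquad \kappa_B=\|\gamma(c)-\gamma(q)\|^2 .$$

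For fixed $\epsilon$, almost every individual is non-marginal and has $A,B\ne0$. By Lemma 5.1, the decision for such an individual has sign $\sigma$ exactly when $A>0$ or $B>0$. The ratios $|A|/\kappa_A$ and $|B|/\kappa_B$ lie in $[4/5,4/3]$. Therefore
$$g=\sigma\,(\kappa_A\kappa_B+A\kappa_B+\kappa_AB)=\sigma\,\kappa_A\kappa_B\Big(1+\frac A{\kappa_A}+\frac B{\kappa_B}\Big)$$
has the sign of the decision.

Expanding the squared norms writes $g=u(x)\cdot v(\tau,c)$ in dimension $(d_0+3)^2$, with $u$ bounded. At $v^*=v(\epsilon_{\max}+1,2)$ we have $A\ge1$ and $|B|\ge1$, so $\sigma\,u\cdot v^*$ is bounded below by a positive constant. Thus $\tilde u=pu/(u\cdot v^*)$ is an integrable positive multiple of $u$, and
$$\tilde u\cdot v=p+\tilde u\cdot(v-v^*).$$
Use the scores $(\tilde u,-\tilde u)$, with the positive and negative parts of $v-v^*$ as weights. ∎

## C Proofs for Deviations from a Central Rate

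### C.1 Proof of Proposition 4.3

Let $\psi(t)=\operatorname{sign}(t)|t|^{r-1}$. At a nonconstant $\beta$, the gradient of $D$ is a positive multiple of $(\psi(\beta_j-c))_j$, where $c$ is the minimizing center. Lemma A.1 therefore gives $\mu\ge0$ and $c\in(0,1)$, depending on $\epsilon$, with
$$\psi^{-1}(y_j(\beta_j))=\mu(\beta_j-c)\qquad\text{for all }j.$$
We take $\mu=0$ when $\epsilon\ge\epsilon_{\max}$.

The function $\psi^{-1}(y_j(q))-\mu(q-c)$ is strictly decreasing in $q$ and vanishes at $\beta_j$. For $p\ne0$, multiply it by the positive integrable factor
$$s(x)=p/\psi^{-1}(m_jp)=m_j^{-1/(r-1)}|p|^{(r-2)/(r-1)}.$$
This gives (1) with scores $(s,-qs)$ and weights $(\mu c,\mu)$. For the lower bound, apply Lemma A.4 at a vector with an intermediate coordinate different from $c$. ∎

### C.2 Proof of Theorem 4.4

For nonconstant $b$, put $l=\bar b-D_{\rm avg}(b)$ and $u=\bar b+D_{\rm avg}(b)$. The inclusion in Lemma A.1 holds for $Y=y(b)$ exactly when $\sum_jY_j=0$ and, for some $\nu$,
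$$Y_j\ge\nu\ \text{ if }b_j=u,\qquad Y_j\le\nu\ \text{ if }b_j=l,\qquad Y_j=\nu\ \text{ otherwise.}\tag{2}$$
These conditions are unchanged by a common increasing affine transformation of the rates. We may therefore construct real-valued rates and rescale them into $(0,1)$ at the end.

*Rates.* Put $\sigma_i=(-1)^{n-i}$. For $s=1,\dots,n-1$, let $f=\min\{s,n-2\}$ and
$$\kappa_s=\frac1f\sum_{i>f}\sigma_i\in\{0,1/f\}.$$
The constants $z_1,\dots,z_{n-2}$ and $\rho_1,\dots,\rho_{n-1}$ are chosen below. For $t\in[0,\delta]$, set
$$\rho=\rho_s-2t,\qquad c=\frac1f\sum_{i\le f}z_i+t+\kappa_s\rho,\qquad
b_i^{s,t}=\begin{cases}z_i+t&i\le f,\\ c+\sigma_i\rho&i>f.\end{cases}$$
The average of these rates is $c$. As $t$ increases, $u_s(t)=c+\rho$ decreases strictly and $l_s(t)=c-\rho$ increases strictly.

Start with $z_1=0$ and $\rho_1=1$. Then $l_1(t)\le b_1^{1,t}<u_1(t)$ for small $t$. For $s\ge2$, proceed in two steps.

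1. If $s\le n-2$, choose $z_s$ outside $[l_{s-1}(0),u_{s-1}(0)]$, above it if $\sigma_s=1$ and below it otherwise.
2. Choose $\rho_s$ so large that $(l_s(0),u_s(0))$ contains the previous closed interval and, if it was defined, $z_s$. This is possible because $\kappa_s\le1/2$.

For small $\delta$, all coordinates of $b^{s,t}$ lie in $[l_s(t),u_s(t)]$, and its disparity is $\rho>0$.

*Profits.* Let $U_s^+$ and $U_s^-$ count the indices $i>f$ with $\sigma_i=1$ and $\sigma_i=-1$. Both counts lie between $1$ and $n-1$. Prescribe
$$y_i(b_i^{s,t})=\begin{cases}-t&i\le f,\\ (n^{-s}+nt)/U_s^+&i>f,\ \sigma_i=1,\\ -(n^{-s}+(n-f)t)/U_s^-&i>f,\ \sigma_i=-1.\end{cases}$$
These values sum to zero and satisfy (2) with $\nu=-t$.

We check that they define decreasing curves. For fixed $s$, each group's rate and prescribed profit move in opposite directions with $t$. The pieces with $i\le f$ coincide for different $s$.

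To compare the other pieces, set $t=0$. A group with $\sigma_i=1$ has increasing rates $u_1(0),u_2(0),\dots$, with strictly decreasing positive values $n^{-s}/U_s^+$. If $i\le n-2$, this list stops at $s=i-1$ and is followed by the larger rate $z_i$, with value zero. Groups with $\sigma_i=-1$ are symmetric. These strict orderings persist for small $\delta$.

*The ladder.* Take $I=(0,\delta)$, $j_i=i$ and $b^{0,t}=b^{1,0}$. Let $q_i(t)=z_i+t$ for $i\le n-2$, and $q_{n-1}(t)=l_{n-1}(t)$. The equalities in Lemma A.2 hold by construction. The required inequalities follow from:

- $t>0$, for $i=1$;
- the choice of $z_i$, for $2\le i\le n-2$;
- $l_{n-2}(t)>l_{n-1}(t)$, for $i=n-1$.

Hence $\dim(D_{\rm avg})\ge n-1$, and Proposition 3.1 gives equality. ∎

### C.3 Proof of Theorem 5.2 for $D_{\rm avg}$

At tolerance $\epsilon$, put $l=\bar\beta-\epsilon$ and $u=\bar\beta+\epsilon$. Take $\nu$ from (2), or $\nu=0$ if $\epsilon\ge\epsilon_{\max}$. A non-marginal individual is selected if $q<l$ and rejected if $q>u$. If $l<q<u$, the decision has the sign of $m_jp-\nu$.

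As in Appendix B.4, it suffices to treat finitely many representatives, whose ranks avoid all values of $l$ and $u$ on the menu. For large $M$,
$$m_jp-\nu+M^{l-q}-M^{q-u}$$
has the correct sign for all of them. After division by $m_j$, this uses three scores with weights $(\nu,M^l,M^{-u})$. These finitely many weight vectors lie in an open half-space, so a linear change of coordinates makes them nonnegative.

For the lower bound, apply Lemma A.4 at a vector with distinct coordinates whose largest coordinate is strictly farthest from the average. The gradient there equals $-1/n$ in every other coordinate. ∎

## D Proofs for Overlapping Groups and Anonymous Measures

Both upper bounds follow from Proposition 3.1. For the lower bounds, a few groups move monotonically and have their profit curves fitted to the path. The other groups can then oscillate as we wish. In this appendix, $e_i$ denotes a standard basis vector.

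### D.1 Proof of Theorem 6.1

By Lemma A.1, a vector $b\in(0,1)^{2^d}$ is fair if, for some $\gamma>0$ and $\mu\in[0,\infty)^d$,
$$\sum_\sigma b_\sigma\sigma=\gamma\mathbf 1,\qquad y_\sigma(b_\sigma)=\mu\cdot\sigma\quad\text{for all }\sigma .\tag{3}$$

Let $v=(d-3,1,\dots,1)$, and consider two sets of groups.

- The vectors $\xi^i=\mathbf 1-2e_i$, for $1\le i\le d$, form a basis of $\mathbb R^d$ and sum to $(d-2)\mathbf 1$. We have $\xi^1\cdot v=2$, and $\xi^i\cdot v=2d-6>0$ for $i\ge2$.
- The vectors $\chi^i=\mathbf 1-2e_1-2e_i$, for $2\le i\le d$, form a basis of $v^\perp$.

Choose a smooth curve $\zeta:[0,1]\to v^\perp$ such that $(\chi^i\cdot\zeta(t))_{i\ge2}$ visits every open orthant both before and after $t=\frac12$. Put $\mu(t)=(1+t)v+\eta\zeta(t)$, which has positive coordinates for small $\eta>0$.

For each $\sigma\notin\{\xi^1,\dots,\xi^d\}$, set
$$b_\sigma(t)=\tfrac12-\eta\,\mu(t)\cdot\sigma,\qquad y_\sigma(q)=(\tfrac12-q)/\eta\quad\text{on the range of }b_\sigma .$$
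Define $\rho_i(t)$ by $\sum_i\rho_i(t)\xi^i=\sum_\sigma(\mu(t)\cdot\sigma)\sigma$, where the right side runs over these same groups. For the remaining groups, set
$$b_{\xi^i}(t)=\tfrac12+\tfrac{2-t}5+\eta\rho_i(t),\qquad y_{\xi^i}(b_{\xi^i}(t))=\mu(t)\cdot\xi^i .$$

The functions $\rho_i$ and their derivatives stay bounded as $\eta\to0$. For small $\eta$, all rates lie in $(0,1)$, each $b_{\xi^i}$ decreases strictly, and each $\mu\cdot\xi^i$ increases strictly. The prescriptions thus extend to profit curves. Condition (3) holds with $\gamma=(2-t)(d-2)/5$.

The individual $(\chi^i,\frac12)$ is selected when $\chi^i\cdot\zeta(t)<0$ and rejected when it is positive. The individual $(\xi^1,b_{\xi^1}(\frac12))$ is selected for $t<\frac12$ and rejected for $t>\frac12$. These $d$ individuals receive every decision pattern, so Lemma A.3 applies. ∎

### D.2 Proof of Theorem 6.2

Choose $0<b_1^0<\dots<b_n^0<1$, and choose $Y_1^0<\dots<Y_{n-1}^0<0<Y_n^0$ with sum zero. Then
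$$0<Y^0\cdot b^0=\sum_jY_j^0(b_j^0-b_1^0)<Y_n^0(b_n^0-b_1^0).\tag{4}$$
The first inequality is Chebyshev's sum inequality, and the last uses $n\ge3$. For $t\in[0,\delta]$, define
$$b(t)=b^0+t(Ae_1-e_n)+\eta\sum_{j=2}^{n-1}\zeta_j(t)e_j,$$
$$Y(t)=Y^0+t(e_n-e_1)-\eta\sum_{j=2}^{n-1}\zeta_j(t)(e_j-e_1).$$

Let $\Lambda(s,t)=\log(Y(s)\cdot b(t))$. Its mixed partial derivative has the sign of
$$(Y\cdot b)(Y'\cdot b')-(Y'\cdot b)(Y\cdot b').$$
At $A=\eta=s=t=0$, this equals $Y_n^0(b_n^0-b_1^0)-Y^0\cdot b^0$, which is positive by (4).

First choose $A,\delta>0$ small. Next choose a smooth $\zeta$ that visits every open orthant of $\mathbb R^{n-2}$ both before and after $\delta/2$. Finally choose $\eta>0$ small. We can then ensure the following:

- $\Lambda$ is defined and has a positive mixed partial on $[0,\delta]^2$.
- The vectors $b(t)\in(0,1)^n$ and $Y(t)$ have strictly increasing coordinates.
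- The prescriptions $y(b(t))=Y(t)$ define decreasing curves. For the intermediate groups these curves are affine. For groups $1$ and $n$, the rate and profit move strictly in opposite directions.

Put $g(s)=Y(s)\exp\big(-\int_0^s\partial_1\Lambda(r,r)\,dr\big)$. Then
$$\partial_s\log\big(g(s)\cdot b(t)\big)=\partial_1\Lambda(s,t)-\partial_1\Lambda(s,s),$$
which has the sign of $t-s$. Hence $g(s)\cdot b(t)$ is maximized at $s=t$. Define
$$D(\beta)=\max_{s\in[0,\delta]}\ \max_{\text{permutations }\omega}\ \sum_jg_j(s)\beta_{\omega(j)} .$$
Each $g(s)$ is nonzero and sums to zero, so $D$ is a proper anonymous disparity measure. By the rearrangement inequality, $D(b(t))=g(t)\cdot b(t)$. Thus $g(t)\in\partial D(b(t))$, and every $b(t)$ is fair by Lemma A.1.

For $2\le j\le n-1$, the decision for $(j,b_j^0)$ has the sign of $\zeta_j(t)$. The decision for $(n,b_n(\delta/2))$ has the sign of $\delta/2-t$. These $n-1$ individuals receive every decision pattern, and Lemma A.3 completes the proof. ∎
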